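# Multi-Route Flow-Cut Gaps in Planar Graphs: Two Routes versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $K$-route cut is a set of edges whose deletion leaves fewer than $K$ disjoint paths between each of $h$ given pairs of nodes. We ask whether the $K$-route flow-cut gap of an undirected graph, under arbitrary edge costs, is bounded in terms of the ordinary multicut gap of the same graph. The answer is yes for $K=2$ and no for every $K\ge 3$. For $K=2$, with edge-disjoint or node-disjoint paths, we give a reduction to ordinary multicut that loses only a constant factor. This yields constant gaps and constant-factor approximations in planar graphs and in graphs excluding a fixed minor. With a single source and edge-disjoint paths, the 2-route gap is at most 10 in every graph. For $K\ge3$, the edge-disjoint gap can be $\Omega(K\log h)$ even with a single source in a series-parallel multigraph. The same lower bound holds for node-disjoint paths in planar graphs.

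## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with edge costs $c(e)\ge0$, and let $s_1t_1,\dots,s_ht_h$ be pairs of nodes. A set $F\subseteq E$ *$K$-separates* a pair if $G-F$ has fewer than $K$ disjoint paths between its two nodes. The $K$-route multicut problem asks for a cheapest set that $K$-separates every pair. The dual of its linear relaxation packs $K$-tuples of disjoint paths, which are the multi-route flows of Kishimoto [11]. Let $\gamma_K(G)$ be the worst ratio of minimum cut to maximum flow over all costs and pairs in $G$, when disjoint means edge-disjoint. Let $\gamma'_K(G)$ be the same quantity for node-disjoint paths.

The ordinary gap $\gamma_1(G)$ reflects the structure of $G$. It is logarithmic in bounded-degree expanders [7] and constant in planar graphs [12, 16]. Chekuri and Khanna [4] round a fractional 2-route cut by converting it into a fractional ordinary multicut in the same graph, which suggests that good behaviour might pass from one route to several. However, their conversion costs a factor $O(\log n\log h)$ even when the resulting multicut is easy. This leads to our question.

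*For which $K$ is $\gamma_K(G)$ bounded by a function of $K$ and $\gamma_1(G)$? In particular, for which $K$ do planar graphs have a constant $K$-route flow-cut gap?*

**Results:** The answer to both questions is: exactly for $K\le2$.

- Every graph satisfies $\gamma_2(G)\le 20\gamma_1(G)+20$ and $\gamma'_2(G)\le30\gamma_1(G)+20$ (Theorem 2). Both 2-route gaps are therefore $O(1)$ in planar graphs and $O(\log p)$ in graphs with no $p$-clique minor. The reduction runs in polynomial time. In general graphs it gives the ratio $O(\log h)$ for both kinds of paths.

- With a single source and edge-disjoint paths, the 2-route gap is at most 10 in every graph (Theorem 1). Whether it is constant was asked in [4].

- For each $K\ge3$ there are single-source instances with edge-disjoint gap $\Omega(K\log h)$ in series-parallel multigraphs, that is, multigraphs of treewidth at most 2 (Theorem 3). The bound also holds for sparsest cut, and for node-disjoint paths in planar graphs.

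The factor $K$ in the last bound arises because a tuple of paths counts as one unit of flow. The factor $\log h$ does not depend on this convention. It remains even if the relaxation describes the cuts of each individual pair exactly. These are bounds on integrality gaps, and we make no hardness claim.

**Algorithmic ideas:** View a fractional solution as edge lengths. One ordinary multicut breaks the graph into parts of small radius. Inside a part, the cheapest two disjoint paths between two nodes may still be very long. We show that this distance nevertheless behaves like distance in a tree, up to an error proportional to the radius. We give each node a label that plays the role of its depth, and we cut at randomly shifted, evenly spaced label values. Each region beyond such a value remains attached through one edge or one node. No recursion is needed.

With three routes, a region may remain attached through two edges. It then acts as a link between them, and cuts made for sinks elsewhere may have to pass through it. Our lower bound nests such regions to depth about $\log h$, so that the same fractional length is used at every level.

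**Related Work:** For 2-route multicut, the ratio $O(\log^2n\log h)$ of [4] was improved to $O(\log^2h)$ by Barman and Chawla [2], and to $O(\log^{1.5}h)$ by Chuzhoy *et al.* [5]. Both papers also treat node-disjoint paths, and [2] gives $O(\log h)$ for a single source. Guruganesh, Sanità and Swamy [10] obtained $O(\log h\log\log h)$. We know of no better published bound for planar graphs. Constant planar gaps are known for related feedback problems [8].

Kolman and Scheideler bounded the gap by $O(\log^4h)$ for $K=3$ [14], and by $O(\log^2h)$ for a single source and any fixed $K$ [13]. With unit costs the single-source gap is bounded in terms of $K$ alone [3]. Our examples use two cost values.

Our labels are a variant of those that Suurballe and Tarjan [15] use to compute shortest pairs of disjoint paths from one source, and Lemma 2 adapts their construction of the paths. Cutting at evenly spaced distances is the basic step of [12]. Tree-like structure also underlies the constant-factor algorithm for node multicut in chordal graphs [1]. The multicut instance in our first step is of the kind used in [4].

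## 2 Preliminaries

Graphs may have parallel edges but no loops. Cycles are simple, and two parallel edges form a cycle. We treat both notions of disjointness together. In *edge mode*, disjoint paths share no edge. In *node mode*, they also share no interior node.

Given lengths $x:E\to\mathbb R_{\ge0}$, let $d_K(u,v)$ be the least total length of $K$ disjoint $u$-$v$ paths, with $d_K(u,u)=0$. We use Menger's theorem in the following form.

**(M)** Suppose $u$ and $v$ stay connected in a subgraph $J$ after the deletion of any one edge and, in node mode, also after the deletion of any one node other than $u,v$. Then $d_2(u,v)\le x(J)$.

In particular, $d_2$ satisfies the triangle inequality in edge mode.

**LP Relaxation:** We use the relaxation of [4], which is solvable in polynomial time:
$$\min\ c\cdot x\qquad\text{subject to}\qquad d_K(s_i,t_i)\ge1\ \ (1\le i\le h),\qquad x\ge0 .$$
Its value equals the maximum $K$-route flow, so flow-cut gaps are integrality gaps of this LP. Note that $\gamma_1(G')\le\gamma_1(G)$ for every subgraph $G'$, since missing edges can be given cost 0.

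We need three known facts about $K=1$.

- If every pair contains one of $h$ specified nodes, a fractional multicut can be rounded in polynomial time at a loss of $O(\log h)$ [7, 9].
- In graphs excluding a fixed minor, it can be rounded in polynomial time at a loss of $O(1)$ [12, 16].
- Graphs with no $p$-clique minor have padded decompositions with parameter $O(\log p)$, and hence $\gamma_1=O(\log p)$ [6].

### 2.1 Labels and Three Useful Lemmas

Let $H$ be a connected graph with lengths $x$ and a root $r$. Let $T$ be a shortest-path tree from $r$, and put $\delta(v)=d_1(r,v)$. A node counts as its own ancestor. We write $T_v$ for the set of descendants of $v$, and $T[u,v]$ for the tree path between $u$ and $v$. For an edge $e=uv$ put $T[e]=T[u,v]$. The *top* of this path is the lowest common ancestor $\mathrm{lca}(u,v)$.

The *span* $I(e)$ consists of the nodes of $T[e]$ other than its top, with one exception: in edge mode, the span of a non-tree edge also includes the top. Thus the span of a tree edge is its lower end in both modes.

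Form a digraph $A$ on the nodes of $H$ with two kinds of arcs.

- For each edge $e$, there is an arc of length $x(e)$ from every node of $I(e)$ to each end of $e$.
- There is a *reset arc* of length 1 from each node to each of its children.

The *label* $\tau(v)$ is the distance from $r$ to $v$ in $A$. The reset arcs make all labels finite. Tree edges give arcs from child to parent, so
$$\tau(z)\le\tau(v)+\delta(v)\qquad\text{for every ancestor $z$ of $v$.}\tag{1}$$

Let $\sigma(e)$ be the least label in $I(e)$. For $\theta\ge0$ define
$$F(\theta)=\{e=uv:\ \sigma(e)\le\theta<\max(\tau(u),\tau(v))\}.$$
Both ends of $e$ have label at most $\sigma(e)+x(e)$. Therefore
$$\{\theta: e\in F(\theta)\}\ \text{ is an interval of length at most }x(e).\tag{2}$$

Given $\theta$, call $v$ *high* if $\tau(v)>\theta$, and *low* otherwise. The root is low. For a high node $v$, let $w(v)$ be its nearest low ancestor, and let $z(v)$ be the child of $w(v)$ on the path to $v$.

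**Lemma 1** *The following holds in $H-F(\theta)$. In edge mode, the only edge that can leave the set $\{v\text{ high}:z(v)=z\}$ is the tree edge from $z$ to its parent. In node mode, the set $\{v\text{ high}:w(v)=w\}$ has no outside neighbour other than $w$.*

**Proof:** Let $e=uv\notin F(\theta)$ with $v$ high. Then $\sigma(e)>\theta$, so all of $I(e)$ is high. If the top of $T[e]$ is high, the whole path is high, and so $z(u)=z(v)$ and $w(u)=w(v)$.

Otherwise the top is $w(v)$. Then either $u=w(v)$, or $u$ is high and $w(u)=w(v)$. In edge mode this case occurs only when $e$ is a tree edge, and then $v=z(v)$. $\square$

We next show that a short path in $A$ yields two short disjoint paths in $H$. Among the shortest paths in $A$ from $r$ to a node, take one with the fewest arcs. A *chain* is a subpath $v_0,\dots,v_m$ of such a path, with $m\ge1$, that contains no reset arc.

**Lemma 2** *Let $v_0,\dots,v_m=u$ be a chain of length $\Lambda$. Suppose $v_1,\dots,v_m$ are proper descendants of $z$, and $v_0$ is not. In edge mode let $a=z$. In node mode assume $z\ne r$, and let $a$ be the parent of $z$. Then $d_2(a,u)\le3\delta(u)+2\Lambda$.*

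**Proof:** Let $e_i=y_iv_i$ be the edge that gives the $i$-th arc, so that $v_{i-1}\in I(e_i)$. For $i\ge l+2$ we have $v_l\notin I(e_i)$. Otherwise an arc from $v_l$ to $v_i$ would save arcs without adding length.

We claim that for each $l<m$, the nodes $v_{l+1},\dots,v_m$ are all inside $T_{v_l}$ or all outside it. If not, some path $T[v_{i-1},v_i]$ with $i\ge l+2$ contains both $v_l$ and its parent. This path lies in $T[e_i]$, so $v_l\in I(e_i)$, a contradiction.

In edge mode these nodes even lie in one component of $T-v_l$. If not, $v_l$ is an interior node of some $T[e_i]$ with $i\ge l+2$. Then $e_i$ is a non-tree edge, and again $v_l\in I(e_i)$.

Let $P=T[r,u]$. Applying these statements with $l=i-1$ to the nodes $v_i$ and $u$ gives two facts.

**(a)** *If $v_{i-1}\notin P$, then $v_{i-1}$ is an ancestor of $y_i$.* It is not an ancestor of $u$, hence not of $v_i$, and it lies on $T[y_i,v_i]$.

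**(b)** *If $v_{i-1}\in P$, then $e_i$ is a non-tree edge, and $\mathrm{lca}(y_i,u)$ is an ancestor of $v_{i-1}$. In node mode it is a proper ancestor.* Here $v_i$ lies below $v_{i-1}$, whereas the arc of a tree edge points upward. In edge mode, $v_{i-1}\in T[y_i,v_i]$ shows that $y_i$ is outside the component of $T-v_{i-1}$ containing $v_i$ and $u$. In node mode, $v_{i-1}$ is not the top of $T[y_i,v_i]$, so $y_i\notin T_{v_{i-1}}$.

We now turn the chain into walks in $H$. Put $p_i=\mathrm{lca}(y_i,u)$ if $i=1$ or $v_{i-1}\in P$, and put $p_i=v_{i-1}$ otherwise. By (a), $p_i$ is always an ancestor of $y_i$. The $i$-th *leg* descends in $T$ from $p_i$ to $y_i$ and then crosses $e_i$. Its interior nodes are off $P$. It uses no edge of $P$, since $e_i\in P$ would contradict (b). As $\delta(y_i)\le\delta(v_i)+x(e_i)$, the leg has length at most
$$\delta(v_i)-\delta(p_i)+2x(e_i).\tag{3}$$

Concatenate consecutive legs, starting a new walk after each $v_i\in P$. Call the resulting walks *ears*. An ear meets $P$ only at its two ends. By the claim, the final nodes of the ears descend along $P$, and the last of them is $u$.

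By (b), each ear after the first starts at or above the final node of the previous ear, and strictly above it in node mode. Likewise the first ear starts at or above $z$, and strictly above it in node mode. This follows from (b) if $v_0=z$. If instead $v_0\notin T_z$, then $v_0\in T[y_1,v_1]$ forces $y_1\notin T_z$.

Consequently each edge of $T[a,u]$ lies between the ends of some ear. In node mode, each interior node of $T[a,u]$ also lies strictly between the ends of some ear. Keep a minimal family of ears with these properties, and let $J$ be its union with $P$. Then $J$ satisfies the hypothesis of (M) for $a$ and $u$.

No edge of $P$ lies between the ends of three kept ears. Among three such ears, one with the highest start and one with the lowest finish would make another redundant. Summing (3) over the kept ears therefore bounds their total length by $2\delta(u)+2\Lambda$. Hence $x(J)\le3\delta(u)+2\Lambda$. $\square$

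The last lemma is the tree-like behaviour described in the introduction.

**Lemma 3** *Let $0<\varepsilon\le1/2$, and suppose $\delta(v)\le\varepsilon$ and $x(e)\le\varepsilon$ for all nodes and edges of $H$. Let $u$ be a proper descendant of $z$ with $\tau(u)<\tau(z)+\varepsilon$, and define $a$ as in Lemma 2. Then $d_2(a,u)<9\varepsilon$.*

**Proof:** Take a shortest path from $r$ to $u$ in $A$ with the fewest arcs. Let $v_0$ be its last node that is not a proper descendant of $z$, and let $v_1$ be the next node. By (1), the part from $v_1$ onward has length $\tau(u)-\tau(v_1)<2\varepsilon$, so it contains no reset arc.

If the arc from $v_0$ to $v_1$ were a reset arc, we would have $v_0=z$ and $\tau(u)\ge\tau(z)+1$. So that arc comes from an edge and has length at most $\varepsilon$. The part from $v_0$ onward is thus a chain of length less than $3\varepsilon$, and Lemma 2 applies. $\square$

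## 3 Single-Source 2-Route Cuts

In this section we work in edge mode, and all pairs share a source $s$. Let $x$ be feasible for the LP. Take $H$ to be the component of $s$, with root $r=s$. Choose $\theta$ uniformly from $[0,1/5)$. Delete $F(\theta)$, together with all edges leaving $\{v:\delta(v)\le\theta\}$. By (2), an edge $e$ is deleted with probability at most $5x(e)+5x(e)$.

Suppose a sink $t$ still has two edge-disjoint paths to $s$. Then $\delta(t)\le\theta$, and Lemma 1 gives $\tau(t)\le\theta$. A shortest path to $t$ in $A$ with the fewest arcs is therefore a chain. Lemma 2 with $z=s$ gives $d_2(s,t)\le5\theta<1$, contradicting the feasibility of $x$.

The deleted set changes at only $O(n)$ values of $\theta$, so we can try all possibilities. We have proved the following.

**Theorem 1** *For single-source 2-route cut with edge-disjoint paths, the flow-cut gap is at most 10, and there is a polynomial-time 10-approximation.*

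## 4 2-Route Multicut

We now allow arbitrary pairs and either mode. Let $x$ be feasible for the LP, and put $\varepsilon=1/20$. The algorithm is as follows.

1. Delete an ordinary multicut that separates all pairs $(s_i,v)$ with $d_1(s_i,v)>\varepsilon$. Call a resulting component a *cluster* if it contains a source.

2. Delete all edges with $x(e)>\varepsilon$.

3. Choose $\theta$ uniformly from $[0,\varepsilon)$, and put $\theta_k=\theta+k\varepsilon$ for $k\ge0$. For each cluster $X$:
   - Choose a source $r\in X$. Let $H$ be the subgraph of the *original* graph $G$ formed by the nodes within distance $\varepsilon$ of $r$ and the edges of length at most $\varepsilon$ between them.
   - Compute the labels in $H$. Delete those edges of $\bigcup_kF(\theta_k)$ that have both ends in $X$.

4. (Node mode only.) Give each node $v\ne r$ of a cluster the *type* $(k,w)$, where $\theta_k<\tau(v)\le\theta_{k+1}$ and $w=w(v)$ for the threshold $\theta_k$. Let $G'$ consist of the remaining edges whose ends have the same cluster and type. Delete an ordinary multicut of $G'$ for those pairs $s_it_i$ that still lie on a common cycle after Step 3.

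By Step 1, $H$ contains all nodes of $X$. It also contains the shortest paths from $r$ to its nodes, so it satisfies the hypotheses of Lemma 3. The graphs $H$ of different clusters may overlap, but each edge is considered for deletion by at most one cluster. After Step 3, the remaining graph on $X$ is a subgraph of $H-F(\theta_k)$ for every $k$.

In node mode $r$ lies in no span, so all other nodes have label at least 1. Their types are therefore defined.

### 4.1 Feasibility

**Lemma 4** *In edge mode, Steps 1–3 2-separate every pair.*

**Proof:** Suppose a pair $st$ keeps two edge-disjoint paths. Then $s$ and $t$ lie in one cluster. Let $\lambda=\max(\tau(s),\tau(t))$. We find a common ancestor $z$ with $\lambda<\tau(z)+\varepsilon$.

If $\lambda\le\theta_0$, take $z=r$. Otherwise let $\theta_k<\lambda\le\theta_{k+1}$. One of $s,t$ is high for $\theta_k$, so by Lemma 1 both are high and $z(s)=z(t)$. This node has label greater than $\theta_k$, and we take it as $z$.

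Lemma 3 now gives $d_2(z,s)<9\varepsilon$ and $d_2(z,t)<9\varepsilon$, where the bound is trivial for a node equal to $z$. Hence $d_2(s,t)<18\varepsilon<1$, a contradiction. $\square$

In node mode the triangle inequality fails, because two short cycles may meet in a single node. Step 4 deals with this.

**Lemma 5** *In node mode, let $C$ be a cycle in a cluster that survives Step 3. There is a type $(k,w)$ such that every node $u\ne w$ of $C$ has this type and satisfies $d_2(w,u)<9\varepsilon$.*

**Proof:** Let $(k,w)$ be the type of a node of $C$ with the largest label, and use the threshold $\theta_k$. Since $C-w$ is connected, Lemma 1 shows that all its nodes are high and have nearest low ancestor $w$. Their labels are at most $\theta_{k+1}$, so they all have type $(k,w)$.

Fix such a node $u$ and put $z=z(u)$. Then $\tau(u)\le\theta_{k+1}<\tau(z)+\varepsilon$. If $u\ne z$, Lemma 3 gives the bound.

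Now let $u=z$. If a non-tree edge $e$ of $H$ has exactly one end in $T_z$, then $T[e]+e$ is a cycle through $w$ and $z$ of length at most $3\varepsilon$. Otherwise the tree edge $wz$ is a bridge of $H$, and $C$ lies in $T_z$. Applying Lemma 3 to another node of $C$ then gives a cycle in $H$ through that node and $w$, which is impossible. $\square$

**Lemma 6** *In node mode, $10x$ is a fractional multicut for the instance in Step 4, and after that step every pair is 2-separated.*

**Proof:** Let $st$ be a pair, and let $C$ be any cycle through $s$ and $t$ that survives Step 3. Take $(k,w)$ from Lemma 5. Since $d_2(s,t)\ge1$, neither $s$ nor $t$ equals $w$. So both have type $(k,w)$. There are cycles $C_s$ through $s,w$ and $C_t$ through $t,w$, each of length less than $9\varepsilon$.

Suppose $G'$ has an $s$-$t$ path $Q$ of length less than $2\varepsilon$. All its nodes have type $(k,w)$, so it avoids $w$. Let $J=C_s\cup C_t\cup Q$. Deleting $w$ leaves $Q$ intact. Deleting one edge, or one node other than $s,t,w$, leaves both $s$ and $t$ connected to $w$. By (M), $d_2(s,t)<20\varepsilon=1$, a contradiction. Hence $s$ and $t$ are at distance at least $1/10$ in $G'$.

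Finally, one of the two $s$-$t$ paths of $C$ avoids $w$, and so lies in $G'$. Step 4 deletes one of its edges. $\square$

### 4.2 Cost Analysis

The vector $20x$ is feasible for the multicut in Step 1, so that step can be carried out at cost at most $20\gamma_1(G)\,c\cdot x$. An edge deleted in Step 2 has $20x(e)>1$. By (2), any other edge is deleted in Step 3 with probability at most $20x(e)$. These two steps therefore cost at most $20\,c\cdot x$ in expectation. By Lemma 6, Step 4 can be carried out at cost at most $10\gamma_1(G)\,c\cdot x$.

The outcome of Step 3 changes only when $\theta$ passes the residue of a label modulo $\varepsilon$, so the best $\theta$ can be found in polynomial time.

**Theorem 2** *Every undirected graph $G$ satisfies*
$$\gamma_2(G)\le20\gamma_1(G)+20\qquad\text{and}\qquad\gamma'_2(G)\le30\gamma_1(G)+20 .$$
*The rounding takes polynomial time, apart from rounding one ordinary multicut in $G$ and, in node mode, a second one in a subgraph of $G$.*

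The facts recalled in Section 2 now give the following.

**Corollary 1** *For edge-disjoint or node-disjoint paths, 2-route multicut has flow-cut gap and polynomial-time approximation ratio $O(1)$ in graphs excluding a fixed minor, and $O(\log h)$ in general graphs. In graphs with no $p$-clique minor, the gap is $O(\log p)$.*

**Remark 4.1** In edge mode there is a converse. Double every edge of $G$, giving both copies the original cost. Splitting the length of each edge equally between its copies turns a fractional multicut into a fractional 2-route cut of the same cost. The edges that lose a copy in an integral 2-route cut form a multicut. Hence, in any class closed under doubling edges, the worst values of $\gamma_1$ and $\gamma_2$ agree up to a constant factor.

## 5 Three or More Routes

Fix $K\ge3$ and $D\ge4$. Put $\mu=\lfloor K/3\rfloor$ and $\nu=K-2\mu$, so that $\nu\ge\mu\ge1$. For $K=3$ both numbers are 1. We work in edge mode until the proof of Theorem 3.

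Let $B$ be the complete binary tree of depth $D$. Its root is the source $s$, and its $h=2^D$ leaves are the sinks. The graph $G$ has the nodes of $B$, and its only edges are the following *bundles* of parallel edges.

- Each node of depth 1 or 2 has $K$ *heavy* edges to $s$.
- Each node of depth $k\ge3$ has heavy edges to its grandparent: $\mu$ of them if $k$ is odd, and $\nu$ if $k$ is even.
- Each leaf has $2K$ *light* edges to its parent.

Light edges cost 1 and heavy edges cost $Kh$. The sets consisting of a node, its parent and its grandparent form a tree decomposition. So $G$ has treewidth at most 2 and is planar.

For a sink $t$, let $s=v_0,v_1,\dots,v_D=t$ be its path in $B$. For $3\le k\le D-1$, let $B_k$ be the subtree rooted at the child of $v_k$ other than $v_{k+1}$. Let $L_k$ be the set of light edges at the leaves of $B_k$. The sets $L_k$ are pairwise disjoint.

**Lemma 7** *For every sink $t$ and $3\le k\le D-1$, there is an $s$-$t$ cut consisting of $L_k$ and $K-\mu$ heavy edges. Consequently the LP has value at most $2Kh/(\mu(D-3))$.*

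**Proof:** Let $S$ consist of $v_k$, the subtree rooted at $v_{k+1}$, and the nodes of $B_k$ whose depth has the parity of $k$. Then $t\in S$ and $s\notin S$.

Heavy edges not incident to $s$ preserve the parity of depth. So the only heavy edges leaving $S$ are the bundles $v_kv_{k-2}$ and $v_{k+1}v_{k-1}$, which have $\mu+\nu=K-\mu$ edges together. A leaf is separated from its parent by $S$ exactly when the leaf is in $B_k$. This proves the first statement.

Any $K$ edge-disjoint $s$-$t$ paths therefore use at least $\mu$ edges from each of the $D-3$ sets $L_k$. So we obtain a feasible solution $x$ by giving light edges length $1/(\mu(D-3))$ and heavy edges length 0. $\square$

**Lemma 8** *If $F$ $K$-separates $q$ sinks from $s$, then $c(F)\ge Kq/2$.*

**Proof:** We may assume that $F$ contains no heavy edge. Call a leaf *weak* if $F$ contains more than $K$ of its light edges, and *strong* otherwise.

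We claim that a strong leaf $t$ is not $K$-separated if each of its subtrees $B_3,\dots,B_{D-1}$ contains a strong leaf. Suppose $G-F$ has an $s$-$t$ cut with fewer than $K$ edges. Then $v_1$ and $v_2$ are on the side of $s$, while $v_{D-1}$ and $v_D$ are on the side of $t$. Each of the paths $v_1,v_3,\dots$ and $v_2,v_4,\dots$ therefore crosses the cut. Their bundles contribute at least $\mu+\nu$ edges.

Take a strong leaf of $B_k$ and its parent, and climb from each of them by steps to the grandparent. One climb reaches $v_{k-1}$ and the other reaches $v_k$. Together with the light bundle of the leaf, the two climbs form a path from $v_{k-1}$ to $v_k$. Every bundle on this path has its lower end in $B_k$ and keeps at least $\mu$ edges.

Joining these paths for $k=3,\dots,D-1$ gives a walk from $v_2$ to $v_{D-1}$. It crosses the cut in a bundle that we have not yet counted. So the cut has at least $2\mu+\nu=K$ edges, which proves the claim.

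Let $W$ be the number of weak leaves. Call a rooted subtree of $B$ *weak* if all its leaves are weak. By the claim, each separated strong leaf lies in the sibling subtree of a weak subtree. That weak subtree is maximal, because its sibling contains a strong leaf. The maximal weak subtrees are disjoint, and each has as many leaves as its sibling. Hence at most $W$ strong leaves are separated. We conclude that $q\le2W$ and $c(F)\ge KW\ge Kq/2$. $\square$

**Theorem 3** *For every $K\ge3$ and every power of two $h\ge16$, there is a single-source instance with $h$ sinks, in a multigraph of treewidth at most 2 on $2h-1$ nodes, whose edge-disjoint $K$-route flow-cut gap is at least*
$$\tfrac14\lfloor K/3\rfloor\,(\log_2h-3).$$
*The same bound holds for node-disjoint paths in a planar graph on $O(K^2h)$ nodes.*

**Proof:** The first statement follows from Lemma 7 and Lemma 8 with $q=h$.

For the second, fix a plane drawing of $G$. Replace each node by $K$ concentric cycles crossed by radial paths, called *spokes*, with one spoke for each incident edge. Attach that edge to the outer end of its spoke. For the source and each sink, add a centre adjacent to the inner ends of all spokes, and use it as the terminal. All new edges get cost $Kh$ and length 0. The resulting graph $\widehat G$ is planar and has $O(K^2h)$ nodes.

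Node-disjoint paths in $\widehat G$ contract to edge-disjoint walks in $G$, so the solution of Lemma 7 remains feasible.

Conversely, let $F\subseteq E(G)$, and suppose $G-F$ has $K$ edge-disjoint $s$-$t$ paths. Delete from $\widehat G-F$ fewer than $K$ nodes, other than the centres of $s$ and $t$. Each spoke belongs to one edge of $G$, so one of the $K$ paths has all its spokes intact. In each replaced node, one of the $K$ cycles is also intact. The two centres therefore remain connected. They are not adjacent, so by Menger's theorem $\widehat G-F$ has $K$ node-disjoint paths between them.

A cut that uses a new edge costs at least $Kh$, so Lemma 8 holds in $\widehat G$ as well. $\square$

Since $\gamma_1$ is bounded on planar graphs, no function of $K$ and $\gamma_1(G)$ bounds $\gamma_K(G)$ or $\gamma'_K(G)$ for any $K\ge3$.

**Remark 5.1** The same ratio separates sparsest cut from concurrent flow. By Lemma 8, every cut pays at least $K/2$ per separated sink. By Lemma 7, a $K$-route flow that serves all sinks equally gives each at most $2K/(\mu(D-3))$.

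**Remark 5.2** For each sink, the sets $L_3,\dots,L_{D-1}$ are integral $K$-route cuts, and the vector $\mu x$ from Lemma 7 dominates their average. So $\mu x$ satisfies every linear inequality that is valid for the $K$-route cuts of a single pair. Any relaxation that constrains the pairs separately, including the stronger LP of [2, 10], therefore has gap at least $(\log_2h-3)/4$.

## 6 Conclusions

The ordinary multicut gap of a graph controls its 2-route gap up to a constant factor, and gives no bound on the gap for three or more routes. We have not determined the exact gap for $K\ge3$. For a single source, edge-disjoint paths and fixed $K$, it lies between our $\Omega(\log h)$ and the $O(\log^2h)$ of [13]. We also leave open whether 3-route multicut has a constant-factor approximation in planar graphs. By Remark 5.2, a relaxation that achieves this must couple the cuts of different pairs.
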